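# THE SMOOTHNESS THRESHOLD FOR POLYNOMIAL RATES IN FUNCTIONAL NONPARAMETRIC REGRESSION WITH GAUSSIAN-TYPE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a fixed curve, the regression function of a scalar response on a Hilbert-valued predictor, and we determine how much smoothness is needed to escape the curse of dimensionality. Suppose that the law of the predictor is locally comparable to a Gaussian measure with eigenvalues of order $j^{-2r-1}$, that the curve is typical for this measure, and that the noise is Gaussian. On a class defined by a log-convex sequence of bounds on the derivatives, the minimax risk decays polynomially if and only if these bounds are of Gevrey order at most $1+r$. For Gevrey order $1\le s<1+r$, the risk is $n^{-2r/(2r+1)}\exp\{\Theta((\ln n)^{\theta})\}$ with $\theta=(2r+1)/(4r+3-2s)<1$. Its exponent is that of the functional linear model. For $s\ge 1+r$, the risk is $\exp\{-\Theta((\ln n)^{r/(s-1)})\}$. A single estimator, which uses neither the smoothness, nor the design law, nor the noise level, attains these rates when $r\ge1/2$ or $s\ge1+r$. For Brownian motion the threshold is $3/2$, and the rate below it is $n^{-1/2+o(1)}$.

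**Keywords:** Functional data analysis. Curse of dimensionality. Gevrey classes. Minimax rates. Adaptive estimation.

**AMS Subject Classification 2020:** 62G08; 62R10; 62C20.

## 1. Introduction

### 1.1. Statistical model

We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of a pair satisfying

$$Y=m(X)+\varepsilon. \tag{1}$$

The predictor $X$ belongs to a separable infinite-dimensional Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. The noise $\varepsilon$ is centred, independent of $X$, and has variance $\sigma^2<\infty$. Given a curve $x_0$ and a class $\mathcal F$ of regression functions, we study the pointwise minimax risk

$$\mathcal R_n(\mathcal F)=\inf_{\widetilde m}\sup_{m\in\mathcal F}\mathbb E\big[(\widetilde m(x_0)-m(x_0))^2\big].$$

The estimators in the infimum may depend on the law of $X$. The classes we consider are defined by smoothness alone, with no linear, additive or index structure.

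### 1.2. State of the art and motivation

The risk of a functional kernel estimator is governed by the small ball probability $\varphi^{x_0}(h)=\mathbb P(\|X-x_0\|\le h)$ (Ferraty and Vieu, 2006). Chagny and Roche (2016) select the bandwidth locally and reach the best bias-variance trade-off, up to a logarithm, for Hölder functions of order $\beta\le1$. When $-\ln\varphi^{x_0}(h)$ is of order $h^{-\alpha}$, which is their case $H_{X,L}$ and includes Brownian motion, the rate is only a power of $\ln n$. Rates of this kind cannot be avoided on such classes: see Mas (2012) and Chowdhury and Chaudhuri (2016), and, for integrated risks, Meister (2016) and Liu (2026).

In the functional linear model, by contrast, the rates are polynomial (Cai and Hall, 2006). The basic question is whether this gap is the price of giving up structure, or whether smoothness can close it, and if so how much smoothness is required.

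Some sufficient conditions are known. Jirak et al. (2025) obtain polynomial upper bounds for a suitably tuned local polynomial estimator when $m$ is supersmooth. Hoang et al. (2026) give minimax bounds for holomorphic maps under global losses. In numerical analysis, sparse polynomial approximation of holomorphic functions of infinitely many variables goes back to Cohen et al. (2011). A relation between Gevrey order and coordinate decay, similar in form to ours, is known to be sufficient for dimension-free quasi-Monte Carlo integration (Chernov and Lê, 2024). To our knowledge, neither the weakest smoothness allowing a polynomial pointwise risk nor the minimax rates on either side of it have been identified.

### 1.3. Contribution and overview

We answer both questions for designs that are locally comparable to a Gaussian measure with eigenvalues of order $j^{-2r-1}$, at a typical curve and with Gaussian noise. These designs correspond to $\alpha=1/r$. If the $k$-th derivative of $m$ is bounded near $x_0$ by $A^{k+1}(k!)^s$, Theorem 2 gives the following rates. The notation $\Theta(a_n)$ stands for a quantity between $ca_n$ and $Ca_n$, with $c,C>0$.

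| Smoothness | Minimax risk |
|---|---|
| $1\le s<1+r$ | $n^{-2r/(2r+1)}\exp\{\Theta((\ln n)^{(2r+1)/(4r+3-2s)})\}$ |
| $s=1+r$ | $n^{-\Theta(1)}$ |
| $s>1+r$ | $\exp\{-\Theta((\ln n)^{r/(s-1)})\}$ |

The polynomial exponent thus equals that of the linear model for every $s<1+r$, and is zero for every $s>1+r$. Analyticity is not needed: for $s>1$ the class contains nonzero functions with arbitrarily small support. Theorem 3 shows that the threshold is not an artefact of the Gevrey scale, since it is necessary and sufficient among all log-convex sequences of derivative bounds.

Nonnegative weights cannot give such rates. For $m(x)=\|x-x_0\|^2$, any average of the $m(X_i)$ is at least $\min_i\|X_i-x_0\|^2$, which is of logarithmic size. We therefore construct signed kernels of growing order on $\mathbb H$. The main device is to multiply the $l$-th dyadic block of principal components by $z^l$ and to apply Cauchy's inequality in $z$. This controls the bias through operator norms of the derivatives, with no factor depending on the number of components.

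Section 2 bounds the risk when the smoothness and the design law are known. Section 3 defines an adaptive estimator and gives the lower bounds. The estimator combines minimax linear weights (Sacks and Ylvisaker, 1978; Donoho, 1994) with the rule of Lepskii (1990). As in Hirshberg and Wager (2021), we analyse these weights by comparing them with weights built from the design law. Section 4 gives examples, and an upper bound on the integrated risk that requires no Gaussian assumption. The proofs are in Section 5.

## 2. Risk of an estimator with fixed smoothness

### 2.1. Assumptions

Let $B=\{x:\|x-x_0\|<1\}$. For a positive sequence $M=(M_k)_{k\ge0}$, let $\mathcal C(M)$ be the set of measurable functions $m$ that are infinitely Fréchet differentiable on $B$ and satisfy

$$|D^km(x)(v,\dots,v)|\le M_k\|v\|^k,\qquad x\in B,\ v\in\mathbb H,\ k\ge0. \tag{2}$$

Nothing is required outside $B$. For $s\ge1$ and $A\ge1$, the Gevrey class $\mathcal G_{s,A}$ corresponds to $M_k=A^{k+1}(k!)^s$.

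**$(H_X)$** There is a centred Gaussian measure $\gamma$ whose covariance has eigenvalues $0<\lambda_j\le Cj^{-2r-1}$, for some $r>0$, in an orthonormal basis $(\psi_j)_{j\ge1}$. On $B$, the law of $X$ has a density $f_X$ with respect to $\gamma$, bounded away from $0$ and $\infty$.

**$(H_{x_0})$** The scores $\xi_j=\langle x_0,\psi_j\rangle/\sqrt{\lambda_j}$ satisfy $D^{-1}\sum_{j\le D}\xi_j^2\to1$ as $D\to\infty$.

No regularity is assumed on $f_X$. By the law of large numbers, $(H_{x_0})$ holds for $\gamma$-almost every $x_0$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $r$, $x_0$, the class, and the laws of $X$ and $\varepsilon$, but not on $n$ or $m$. For $s<1+r$ we set

$$\theta=\frac{2r+1}{4r+3-2s}\in(0,1). \tag{3}$$

### 2.2. Upper bound for the risk

Consider estimators of the form

$$\widetilde m(x_0)=\frac1n\sum_{i=1}^nW(X_i)Y_i. \tag{4}$$

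**Proposition 1.** *Assume $(H_X)$ and $(H_{x_0})$. There is a function $W$, depending on $n,s,A,x_0$ and the law of $X$, such that for $n$ large enough*

$$\sup_{m\in\mathcal G_{s,A}}\mathbb E\big[(\widetilde m(x_0)-m(x_0))^2\big]\le\begin{cases}n^{-2r/(2r+1)}\exp\{C(\ln n)^\theta\}&\text{if }1\le s<1+r,\\ \exp\{-c(\ln n)^{r/(s-1)}\}&\text{if }s\ge1+r.\end{cases}$$

The function $W$ is given explicitly in Section 5.2. In the first case it is built from a Gaussian kernel and a sparse Hermite polynomial. In the second it is an extrapolation of Gaussian kernels.

## 3. Adaptive estimation

### 3.1. Smoothness selection

Let $n\ge16$, $\omega_n=\ln\ln n$ and $\mathcal T_n=\{j/\omega_n: j\in\mathbb N,\ 1\le j\le\omega_n^2\}$. For $t\in\mathcal T_n$, let $\mathcal C_t$ be the class (2) with

$$M_k=\Big((k+2)^t(\ln n)^{1/\ln(k+2)}\Big)^{k+1}.$$

These classes increase with $t$. The logarithmic factor allows the single index $t$ to account for both $s$ and $A$.

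Among the vectors $w\in\mathbb R^n$ such that $w_i=0$ whenever $X_i\notin B$, let $w^t$ attain

$$\Delta_t^2=\min_w\Big\{\sup_{f\in\mathcal C_t}\Big(\sum_iw_if(X_i)-f(x_0)\Big)^2+\sum_iw_i^2\Big\}. \tag{5}$$

The criterion is strictly convex and coercive in $w$, and continuous in the design points lying in $B$. Hence $w^t$ is unique and measurable. Put $\widehat m_t=\sum_iw_i^tY_i$ and

$$\widehat t=\min\big\{t\in\mathcal T_n:\ |\widehat m_t-\widehat m_{t'}|\le2(\ln n)^2\Delta_{t'}\ \text{ for all }t'\in\mathcal T_n,\ t'\ge t\big\}. \tag{6}$$

The estimator is $\widehat m(x_0)=\widehat m_{\widehat t}$. It depends only on the data and on $x_0$.

### 3.2. Theoretical results

We add an integrability condition on the noise.

**$(H_\varepsilon)$** $\mathbb E[e^{b|\varepsilon|}]<\infty$ for some $b>0$.

**Theorem 1.** *Assume $(H_\varepsilon)$. For every design law, every $n\ge16$, every $t\in\mathcal T_n$ and every $m\in\mathcal C_t$,*

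$$\mathbb E\big[(\widehat m(x_0)-m(x_0))^2\big]\le9(\ln n)^4\,\mathbb E[\Delta_t^2]+\frac Cn, \tag{7}$$

*where $C$ depends only on the law of $\varepsilon$. If $(H_X)$ and $(H_{x_0})$ also hold, then for all $s,A\ge1$ and $n$ large enough,*

$$\sup_{m\in\mathcal G_{s,A}}\mathbb E\big[(\widehat m(x_0)-m(x_0))^2\big]\le\begin{cases}n^{-\frac{2r}{2r+1}\min(1,2r)}\exp\{C(\ln n)^\theta\}&\text{if }s<1+r,\\ \exp\{-c(\ln n)^{r/(s-1)}\}&\text{if }s\ge1+r.\end{cases}$$

### 3.3. Rates of convergence

The lower bounds require one more assumption.

**$(H_{\rm low})$** $\lambda_j\ge cj^{-2r-1}$ for all $j$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Theorem 2.** *Assume $(H_X)$, $(H_{x_0})$ and $(H_{\rm low})$, and let $A\ge1$. The following bounds hold for $n$ large enough.*

*(a) If $1\le s<1+r$, then*
$$n^{-\frac{2r}{2r+1}}e^{c(\ln n)^\theta}\le\mathcal R_n(\mathcal G_{s,A})\le n^{-\frac{2r}{2r+1}}e^{C(\ln n)^\theta}.$$

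*(b) If $s\ge1+r$, then*
$$e^{-C(\ln n)^{r/(s-1)}}\le\mathcal R_n(\mathcal G_{s,A})\le e^{-c(\ln n)^{r/(s-1)}}.$$

**Theorem 3.** *Under the same assumptions, let $M$ be any positive sequence such that $M_k^2\le M_{k-1}M_{k+1}$ for all $k\ge1$. The following statements are equivalent.*

1. *$\mathcal R_n(\mathcal C(M))=O(n^{-\kappa})$ for some $\kappa>0$.*
2. *The maximal risk of $\widehat m(x_0)$ over $\mathcal C(M)$ is $O(n^{-\kappa})$ for some $\kappa>0$.*
3. *There is $A\ge1$ such that $M_k\le A^{k+1}(k!)^{1+r}$ for all $k$.*

The lower bound in Theorem 2(b) and the implication from 1 to 3 use the design only through an upper bound on $\varphi^{x_0}$. They therefore hold for every process satisfying Assumption $H_{X,L}$ of Chagny and Roche (2016), with $r=1/\alpha$.

**Remark 1.** Three points are left open. At $s=1+r$ we do not identify the exponent; the proof shows that it tends to zero as $A\to\infty$. When $r<1/2$ and $s<1+r$, we reach the minimax rate only with a known design law, and the adaptive bound is a slower power of $n$. Finally, (5) involves a supremum over a function class, and we make no claim about its computational cost.

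## 4. Examples and complements

**Brownian predictors.** For Brownian motion or the Brownian bridge in $\mathbb L^2([0,1])$, we have $r=1/2$. With Gaussian noise, $\widehat m$ attains the rates of Theorem 2 at almost every path and for every $s\ge1$. For analytic regression functions ($s=1$), the rate is $n^{-1/2}\exp\{\Theta((\ln n)^{2/3})\}$.

**Rapidly decreasing eigenvalues.** If $X$ is centred Gaussian with positive, exponentially decreasing eigenvalues, then $(H_X)$ holds for every $r$. Under $(H_\varepsilon)$, the risk of $\widehat m$ is then at most $n^{-1+o(1)}$ on every Gevrey class, at almost every curve.

**Comparison with the linear model.** Let $X\sim\gamma$ and $m=\langle b,\cdot\rangle$ with $\|b\|\le1$, under the assumptions of Theorem 2. Taking $W(x)=\sum_{j\le D}\xi_j\langle x,\psi_j\rangle/\sqrt{\lambda_j}$ in (4) gives a risk of at most $C(D^{-2r}+D/n)$, hence the rate $n^{-2r/(2r+1)}$. Testing $0$ against the linear form $y_l$ of Section 5.4, with $2^{l(2r+1)}\asymp n$, shows that this rate is optimal. The subpolynomial factor in Theorem 2(a) is therefore the whole price of nonlinearity.

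**Arbitrary designs with smooth paths.** For the integrated risk, the upper bound needs no assumption on the design other than bounded smoothness of the paths. Given an orthonormal basis $(e_j)$, let

$$\mathcal S=\Big\{x:\ \sum_{j\ge D}\langle x,e_j\rangle^2\le R_0^2D^{-2r}\ \text{ for all }D\ge1\Big\}.$$

**Proposition 2.** *Let $1\le s<1+r$. Suppose that $X\in\mathcal S$ almost surely, that $m$ is infinitely differentiable on a neighbourhood of $\mathcal S$, and that the bounds (2) hold on $\mathcal S$ with $M_k=A^{k+1}(k!)^s$. There is an estimator $\check m$, depending only on the data and on $(e_j),r,R_0,s,A$, such that for $n$ large enough*

$$\mathbb E\int(\check m-m)^2\,d\mathbb P_X\le n^{-2r/(2r+1)}\exp\{C(\ln n)^\theta\}.$$

*The bound is uniform in the law of $X$.*

## 5. Proofs

Below, $n$ is large, and constants do not depend on the parameters $d,\eta$ or on summation indices. Expressions such as $k^k$ and $(L/k)^k$ are equal to $1$ when $k=0$.

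### 5.1. Preliminary results

#### 5.1.1. A Gaussian measure concentrated near $x_0$

Fix an integer $d\ge1$ and $0<\eta\le\eta_0:=\min(1,r)/4$. Set

$$L=d/\eta,\qquad\varrho=2^re^{-\eta}\ge e^{r/3},\qquad\bar x=\sum_{j\le d}\langle x_0,\psi_j\rangle\psi_j,\qquad u=x_0-\bar x.$$

Let $Z$ be a centred Gaussian vector with independent coordinates in the basis $(\psi_j)$. Their variances are $v_j=\frac12\min(\lambda_j,d^{-2r-1})$ for $j\le d$, and $v_j=\lambda_j$ for $j>d$. Let $\mu$ be the law of $\bar x+Z$, and write $\|\cdot\|_4$ for the norm of $\mathbb L^4(\mu)$.

Put $\zeta_j(x)=\langle x-\bar x,\psi_j\rangle/\sqrt{v_j}$. As $\nu$ runs over the finitely supported multi-indices, the Hermite polynomials $H_\nu=\prod_j\mathrm{He}_{\nu_j}(\zeta_j)/\sqrt{\nu_j!}$ form an orthonormal basis of $\mathbb L^2(\mu)$.

The *level* $\ell(j)$ of the index $j$ is the smallest integer $l\ge1$ such that $j\le d2^l$. Write $|\nu|=\sum_j\nu_j$ and $\ell(\nu)=\sum_j\nu_j\ell(j)$. By $(H_X)$ and $(H_{x_0})$,

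$$v_j\le C(d2^{\ell(j)})^{-2r-1},\qquad\sum_{j:\,\ell(j)=l}\big(1+\zeta_j(x_0)^2\big)\le Cd2^l. \tag{8}$$

For $z\in\mathbb C$, let $S_z$ be the operator on the complexification of $\mathbb H$ that multiplies the $j$-th coordinate by $z^{\ell(j)}$. The norm $\|S_zx\|$, which may be infinite, depends only on $|z|$ and increases with it.

We use two classical facts (Janson, 1997, Chapters 4 and 5). The first is Mehler's formula: for $|\rho|<1$, the series $\sum_k\rho^k\mathrm{He}_k(a)\mathrm{He}_k(\cdot)/k!$ is the density of $\mathcal N(\rho a,1-\rho^2)$ with respect to $\mathcal N(0,1)$. Its value at $a$ is $(1-\rho^2)^{-1/2}e^{\rho a^2/(1+\rho)}$. Since also $(1-\rho)^{-1}\le e^{2\rho}$ on $[0,1/2]$, we get, for $0\le\rho_j\le1/2$,

$$\sum_\nu\big(1+H_\nu(x_0)^2\big)\prod_j\rho_j^{\nu_j}\le2\exp\Big\{2\sum_j\rho_j\big(1+\zeta_j(x_0)^2\big)\Big\}. \tag{9}$$

The second is Nelson's hypercontractive inequality:

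$$\Big\|\sum_\nu c_\nu H_\nu\Big\|_4^2\le\sum_\nu3^{|\nu|}c_\nu^2. \tag{10}$$

**Lemma 1.** *There is a constant $C_0$ such that, with $h=C_0d^{-r}\eta^{-1/2}$:*

*(i) $d\mu/d\gamma\le e^{Cd}$;*

*(ii) $\|S_\varrho u\|+(\mathbb E\|S_\varrho Z\|^{4L})^{1/(4L)}\le h$;*

*(iii) for every integer $0\le k\le L$ and every real $J$,*
$$\sum_{|\nu|=k,\ \ell(\nu)\le J}\big(1+H_\nu(x_0)^2\big)\le2(CL/k)^k(2e^\eta)^J.$$

*Proof.* (i) Only the first $d$ coordinates differ under $\mu$ and $\gamma$. For $j\le d$,

$$\frac{\langle x,\psi_j\rangle^2}{2\lambda_j}\le\frac{\langle x-x_0,\psi_j\rangle^2}{\lambda_j}+\xi_j^2\le\frac{\langle x-x_0,\psi_j\rangle^2}{2v_j}+\xi_j^2.$$

Hence $d\mu/d\gamma\le\prod_{j\le d}(\lambda_j/v_j)^{1/2}e^{\xi_j^2}$. We conclude with $\lambda_j/v_j\le C(d/j)^{2r+1}$, the inequality $d^d/d!\le e^d$, and $(H_{x_0})$.

(ii) By (8),

$$\|S_\varrho u\|^2+\mathbb E\|S_\varrho Z\|^2=\sum_j\varrho^{2\ell(j)}v_j\big(1+\zeta_j(x_0)^2\big)\le Cd^{-2r}\sum_{l\ge1}e^{-2\eta l}\le Cd^{-2r}/\eta.$$

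The largest eigenvalue of the covariance of $S_\varrho Z$ is at most $Cd^{-2r-1}$. By Gaussian concentration, the $\mathbb L^{4L}$ norm of $\|S_\varrho Z\|$ exceeds its mean by at most $C\sqrt L\,d^{-r-1/2}=Cd^{-r}\eta^{-1/2}$.

(iii) The case $k=0$ is immediate. For $k\ge1$, apply (9) with $\rho_j=(k/L)(2e^\eta)^{-\ell(j)}$. By (8), the exponent in (9) is at most $C(k/L)d/\eta=Ck$. Each multi-index in the sum has $\prod_j\rho_j^{\nu_j}\ge(k/L)^k(2e^\eta)^{-J}$, and the bound follows. ∎

#### 5.1.2. Taylor and Hermite expansions

Let $\mathcal G^*\supset\mathcal G_{s,A}$ be the class obtained by imposing the Gevrey bounds only for $k\le\ln n$. Fix an integer $1\le p\le\min(L,\ln n)$, and suppose that $d$ is large enough to have $\|u\|\le1/2$. For $m\in\mathcal G^*$, set

$$Q_q(v)=\frac{D^qm(\bar x)(v,\dots,v)}{q!},\qquad T(x)=\sum_{q<p}Q_q(x-\bar x),\qquad a_q=A^{q+1}(q!)^{s-1}.$$

Extend $Q_q$ to complex vectors by multilinearity. The identity $Q_q(v)=\frac{2^q}{2\pi}\int_0^{2\pi}e^{-\mathrm iq\vartheta}Q_q(\mathrm{Re}(e^{\mathrm i\vartheta}v))\,d\vartheta$ gives, for $q<p$,

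$$|Q_q(v)|\le a_q(2\|v\|)^q. \tag{11}$$

On the whole of $\mathbb H$,

$$|m\mathbf 1_B-T|(x)\le R(x):=a_p(4\|x-\bar x\|)^p. \tag{12}$$

On $B$, this follows from Taylor's formula. Outside $B$, we have $2\|x-\bar x\|\ge1$, so that $|T(x)|\le pa_p(2\|x-\bar x\|)^p$. By Lemma 1(ii), both $R(x_0)$ and $\|R\|_4$ are at most $a_p(4h)^p$.

If $\|S_\varrho v\|<\infty$, the function $z\mapsto Q_q(S_zv)$ is holomorphic for $|z|<\varrho$. Let $Q_{q,l}(v)$ be its $l$-th coefficient. By (11) and Cauchy's inequality,

$$Q_q(v)=\sum_{l\ge0}Q_{q,l}(v),\qquad|Q_{q,l}(v)|\le\varrho^{-l}a_q(2\|S_\varrho v\|)^q. \tag{13}$$

The polynomial $Q_{q,l}$ is a linear combination of the monomials with $|\nu|=q$ and $\ell(\nu)=l$. We denote their number by $D_{q,l}$. It is bounded in Lemma 1(iii).

The next lemma is the analogue of (13) for the Hermite expansion at $x_0$.

**Lemma 2.** *For $q<p$, define*
$$c^q_{k,l}=\sum_{|\nu|=k,\ \ell(\nu)=l}H_\nu(x_0)\int Q_q(x-\bar x)H_\nu(x)\,\mu(dx).$$
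*Then $c^q_{k,l}=0$ for $k>q$. The series $\Phi_q(y,z)=\sum_{k,l}c^q_{k,l}y^kz^l$ converges for $y\in\mathbb C$ and $|z|<2^r$, and $\Phi_q(1,1)=Q_q(u)$. Moreover,*
$$\sup_{|y|\le1,\ |z|\le\varrho}|\Phi_q(y,z)|\le a_q(4h)^q,\qquad|c^q_{k,l}|\le a_q(4h)^q\varrho^{-l}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$. For a continuous polynomial $Q$, consider

$$F_Q(y,z)=\mathbb E\,Q\big(Z+yS_z(u+\mathrm iZ')\big).$$

For a standard normal variable $G$, we have $\mathbb E\,\mathrm{He}_k(G+a)=a^k$ and $\mathbb E(a+\mathrm iG)^k=\mathrm{He}_k(a)$. Therefore $F_Q(y,z)=y^{|\nu|}z^{\ell(\nu)}H_\nu(x_0)$ when $Q=H_\nu(\bar x+\cdot)$. By linearity, whenever $Q$ involves finitely many coordinates, $F_Q$ is the series in the statement formed with $Q$, and $F_Q(1,1)=Q(u)$.

Apply this to $Q_q\circ\Pi_D$, where $\Pi_D$ is the projection on the first $D$ coordinates, and let $D\to\infty$. For every $\varrho'<2^r$, (8) shows that $\|S_{\varrho'}u\|$ and all the moments of $\|S_{\varrho'}Z'\|$ are finite. By (11) and dominated convergence, the holomorphic functions $F_{Q_q\circ\Pi_D}$ are locally uniformly bounded on $\mathbb C\times\{|z|<2^r\}$ and converge to $F_{Q_q}$. Their coefficients, which are finite sums, converge to $c^q_{k,l}$. Hence $\Phi_q=F_{Q_q}$ and $\Phi_q(1,1)=Q_q(u)$.

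This function has degree at most $q$ in $y$. For $|y|\le1$ and $|z|\le\varrho$, the norm of the argument of $Q_q$ is at most $\|Z\|+\|S_\varrho u\|+\|S_\varrho Z'\|$, whose $q$-th moment is at most $(2h)^q$. The first bound follows from (11), and the second from Cauchy's inequality. ∎

#### 5.1.3. The empirical process

To a function $K\in\mathbb L^4(\mu)$ we associate

$$W=K\,\frac{d\mu}{d\gamma}\,\frac{\mathbf 1_B}{f_X}.$$

By Lemma 1(i) and the Cauchy-Schwarz inequality,

$$\mathbb E[(Wf)(X)]=\int_BKf\,d\mu,\qquad\mathbb E[(Wf)(X)^2]\le e^{Cd}\|K\|_4^2\|f\|_4^2. \tag{14}$$

By (12), the maximal bias $\mathrm b(K)=\sup_{m\in\mathcal G^*}|\mathbb E[(Wm)(X)]-m(x_0)|$ satisfies

$$\mathrm b(K)\le\sup_{m\in\mathcal G^*}\Big|\int KT\,d\mu-T(x_0)\Big|+\int|K|R\,d\mu+a_p(4h)^p. \tag{15}$$

Write $\mathbb G_nf=n^{-1}\sum_if(X_i)-\mathbb Ef(X)$, and let $\mathrm e(K)^2=\mathbb E\sup_{m\in\mathcal G^*}|\mathbb G_n(Wm)|^2$.

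**Lemma 3.** *We have*
$$\mathrm e(K)\le2\int|K|R\,d\mu+e^{Cd}\|K\|_4\Big\{\frac{a_p(4h)^p}{\sqrt n}+\sum_{q<p}a_q(2h)^q\sum_{l\ge0}\varrho^{-l}\min\Big(1,\sqrt{D_{q,l}/n}\Big)\Big\}.$$

*Proof.* Suppose that a class of functions has envelope $F$ and lies in a subspace of $\mathbb L^2(\mathbb P_X)$ of dimension at most $D$. Then

$$\mathbb E\sup_f|\mathbb G_nf|^2\le\min(4,D/n)\,\mathbb E[F(X)^2].$$

The bound with $4$ comes from the triangle inequality. For the other one, take an orthonormal basis $(g_i)$ of the subspace, and use $|\mathbb G_nf|^2\le\mathbb E[F(X)^2]\sum_i(\mathbb G_ng_i)^2$.

Apply this, for each $q$ and $l$, to the functions $WQ_{q,l}(\cdot-\bar x)$. By (13), (14) and Lemma 1(ii), they have an envelope whose $\mathbb L^2$ norm is at most $e^{Cd}\|K\|_4\,\varrho^{-l}a_q(2h)^q$. Minkowski's inequality gives the double sum, which bounds the contribution of $WT$.

The remaining part satisfies $|\mathbb G_n(W(m-T))|\le2\mathbb E[(|W|R)(X)]+\mathbb G_n(|W|R)$. By (14), this gives the other two terms. ∎

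### 5.2. Proof of Proposition 1

By (14), the risk of (4) is at most $\mathrm b(K)^2+e^{Cd}\|K\|_4^2/n$. It remains to choose $K$.

**Case 1: $s<1+r$.** Take $d=\lceil(\ln n)^\theta\rceil$ and $\eta=d/\ln n$, so that $L=\ln n$. Take $p=\lfloor L\rfloor$. We first show that, for every fixed $C_1>0$,

$$a_p(C_1h)^p\le n^{-2},\qquad\sum_{q<p}a_q(C_1h)^q(L/q)^{rq}\le e^{Cd}. \tag{16}$$

Put $g=1+r-s$ and $g'=g/(r+\frac12)$. Then $\theta=1/(1+g')>1-g'$, which means that $\theta(r+\frac12)>s-\frac12$. Hence $L^{s-1}h=C_0L^{s-1/2}d^{-r-1/2}$ tends to zero. Since $a_p(C_1h)^p\le A(AC_1L^{s-1}h)^p$, the first inequality follows.

For the second, $hL^r=C_0\eta^{-r-1/2}$ and $q^q\ge q!$. The sum is thus at most $A\sum_qx^q/(q!)^g$, with $x=C\eta^{-r-1/2}$. Now

$$\sum_q\frac{x^q}{(q!)^g}\le2\max_q\frac{(2x)^q}{(q!)^g}\le2\exp\{g(2x)^{1/g}\},$$

and $x^{1/g}=C(L/d)^{1/g'}\le Cd$, because $d^{1+g'}\ge L$. This proves (16).

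Let $1\le N\le n^{1/(2r+1)}$, and let $\delta\le1/e$ be a small constant. Define $J_k$ and $K$ by

$$2^{J_k}=N(\delta k/L)^k,\qquad K=\sum_{k<p}\ \sum_{|\nu|=k,\ \ell(\nu)\le J_k}H_\nu(x_0)H_\nu.$$

The sequence $(J_k)_{0\le k\le p}$ decreases, and $\eta J_k\le\eta\log_2n\le2d$. By Lemma 1(iii), for $\delta$ small enough,

$$\sum_{k<p}3^k\sum_{|\nu|=k,\ \ell(\nu)\le J_k}\big(1+H_\nu(x_0)^2\big)\le2Ne^{2d}\sum_k(3C\delta)^k\le4Ne^{2d}. \tag{17}$$

By Lemma 2 and the monotonicity of $(J_k)$,

$$\Big|\int KT\,d\mu-T(x_0)\Big|\le\sum_{q<p}\sum_{k\le q}\sum_{l>J_k}|c^q_{k,l}|\le C\sum_{q<p}(q+1)a_q(4h)^q\varrho^{-J_q}.$$

Since $\varrho^{-J_q}\le e^{2d}N^{-r}(L/(\delta q))^{rq}$, this is at most $e^{Cd}N^{-r}$ by (16). Combining (10), (15), (16) and (17), we obtain

$$\|K\|_4\le2e^d\sqrt N,\qquad\int|K|R\,d\mu\le\frac1n,\qquad\mathrm b(K)\le e^{Cd}N^{-r}. \tag{18}$$

The choice $N=n^{1/(2r+1)}$ gives the result.

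**Case 2: $s\ge1+r$.** Take $\eta=\eta_0$, $d=\lfloor\delta\ln n\rfloor$ and $p=\lfloor\delta'd^{r/(s-1)}\rfloor\le d$, where $\delta,\delta'\in(0,1)$. Let $z_*=\min\{1/4,(\varrho-1)/2\}$. Since $hp^{s-1}\le C(\delta')^{s-1}$, we can fix $\delta'$, independently of $\delta$, so that

$$a_q(8eh/z_*)^q\le A2^{-q},\qquad q\le p. \tag{19}$$

For $0\le z\le z_*$, put $K_z=\sum_\nu z^{\ell(\nu)}H_\nu(x_0)H_\nu$. Inequalities (8), (10), and (9) with $\rho_j=3z^{2\ell(j)}$, give $\|K_z\|_4\le e^{Cd}$. By Mehler's formula, applied to finite-dimensional marginals, $K_z\,d\mu$ is the law of $\bar x+S_zu+(I-S_z^2)^{1/2}Z$. In particular, $K_z\ge0$ and $\int K_zR\,d\mu\le a_p(4h)^p$.

Let $\Phi(z)=\sum_{q<p}\Phi_q(1,z)$. Parseval's identity gives $\int K_zT\,d\mu=\Phi(z)$. By Lemma 2 and (19), $\Phi(1)=T(x_0)$ and $|\Phi|\le2A$ on the disc $|z|\le\varrho$.

We extrapolate to $z=1$ from the nodes $z_i=iz_*/p$, $0\le i\le p$, by setting

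$$K=\sum_{i=0}^p\beta_iK_{z_i},\qquad\beta_i=\prod_{i'\ne i}\frac{1-z_{i'}}{z_i-z_{i'}}.$$

We have $\sum_i|\beta_i|\le(p/z_*)^p\sum_i1/(i!(p-i)!)\le(2e/z_*)^p$. By the residue theorem,

$$\Big|\Phi(1)-\sum_i\beta_i\Phi(z_i)\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{\Phi(z)}{z-1}\prod_{i=0}^p\frac{1-z_i}{z-z_i}\,dz\Big|\le C(\varrho-z_*)^{-p},$$

and $\varrho-z_*>1$. Together with (15) and (19), this yields

$$\|K\|_4\le e^{Cd},\qquad\int|K|R\,d\mu\le A2^{-p},\qquad\mathrm b(K)\le Ce^{-cp}, \tag{20}$$

with constants that do not depend on $\delta$. For $\delta$ small enough, the variance term is at most $n^{-1/2}$. Since $r/(s-1)\le1$, the result follows. ∎

### 5.3. Proof of Theorem 1

**Step 1. Inequality (7).** Let $\Lambda=(\ln n)^2$ and

$$U=1+\max_{t'\in\mathcal T_n}\frac{|\sum_iw_i^{t'}\varepsilon_i|}{(\sum_i(w_i^{t'})^2)^{1/2}},$$

with $0/0=0$. Since the classes are nested, $\Delta_{t'}$ is nondecreasing in $t'$, and $|\widehat m_{t'}-m(x_0)|\le U\Delta_{t'}$ for all $t'\ge t$.

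On $\{U\le\Lambda\}$, the index $t$ satisfies the condition in (6). Hence $\widehat t\le t$, and the error is at most $3\Lambda\Delta_t$.

On $\{U>\Lambda\}$, comparison with the largest index $\bar t$ bounds the error by $3U\Delta_{\bar t}$. Taking $w=0$ in (5) shows that $\Delta_{\bar t}\le2^{\omega_n}(\ln n)^{1/\ln2}\le(\ln n)^3$.

By $(H_\varepsilon)$, $\mathbb Ee^{y\varepsilon}\le e^{Cy^2}$ for small $|y|$. Conditioning on the design, we get $\mathbb P(U>y)\le C\omega_n^2e^{-cy}$ for all $y>0$. Thus $(\ln n)^6\,\mathbb E[U^2\mathbf 1_{\{U>\Lambda\}}]\le C/n$, which proves (7).

**Step 2. Choice of $t$.** Take $t\in\mathcal T_n$ such that $(\ln A)^2\le(t-s)\omega_n\le(\ln A)^2+1$. For all $k$,

$$(t-s)\ln(k+2)+\frac{\omega_n}{\ln(k+2)}\ge2\sqrt{(t-s)\omega_n}\ge\ln A,$$

so that $\mathcal G_{s,A}\subset\mathcal C_t$.

Fix $\kappa>0$, smaller than $\theta$ if $s<1+r$, and smaller than $r/(s-1)$ otherwise. For $k\le\ln n$, we have $(k+2)^{t-s}\le C$ and $(k+2)^{k+1}\le C^{k+1}k!$. Distinguishing whether or not $k+2\ge(\ln n)^\kappa$, we also have

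$$(\ln n)^{(k+1)/\ln(k+2)}\le A_ne^{(k+1)/\kappa},\qquad A_n:=\exp\{2\omega_n(\ln n)^\kappa\}.$$

Hence $\mathcal C_t\subset A_n\mathcal G^*$, where $\mathcal G^*$ is now defined with the same $s$ and a larger constant $A'$ that does not depend on $n$.

Construct $K$ and $W$ as in Section 5.2 for $(s,A')$, and insert $w_i=W(X_i)/n$ in (5). This gives

$$\mathbb E[\Delta_t^2]\le2A_n^2\big(\mathrm b(K)^2+\mathrm e(K)^2\big)+e^{Cd}\|K\|_4^2/n.$$

By the choice of $\kappa$, the factor $A_n^2(\ln n)^4$ affects only the constants in the announced rates. It remains to bound $\mathrm e(K)$.

**Step 3. The case $s<1+r$.** Let $r'=\min(r,1/2)$. Since $D_{q,l}$ is an integer,

$$\min\big(1,\sqrt{D_{q,l}/n}\big)\le(D_{q,l}/n)^{r'}\le n^{-r'}D_{q,l}^{\,r}.$$

By Lemma 1(iii), each term with $l\le\log_2n$ in the inner sum of Lemma 3 is at most $e^{Cd}n^{-r'}(CL/q)^{rq}$. There are at most $2L\le e^d$ such terms. The other terms sum to at most $C\varrho^{-\log_2n}\le Ce^{2d}n^{-r}$.

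By (16) and (18), we obtain $\mathrm e(K)\le e^{Cd}\sqrt N\,n^{-r'}$. Therefore

$$\mathbb E[\Delta_t^2]\le e^{Cd}\big(N^{-2r}+Nn^{-2r'}\big),$$

and we take $N=n^{2r'/(2r+1)}$.

**Step 4. The case $s\ge1+r$.** Here $L=d/\eta_0$, so Lemma 1(iii) gives $D_{q,l}\le e^{Cd}4^l$. Splitting the inner sum of Lemma 3 at $l=\frac14\log_2n$ bounds it by $e^{Cd}n^{-c}$. By (19) and (20),

$$\mathrm e(K)\le Ce^{-cp}+e^{Cd}n^{-c},$$

with constants that do not depend on $\delta$. Taking $\delta$ small enough completes the proof. ∎

### 5.4. Proof of Theorem 2

The upper bounds are given by Proposition 1. The lower bounds use three tools.

*Two-point bound.* For every $f\in\mathcal C(M)$,

$$\mathcal R_n(\mathcal C(M))\ge\frac{c\,f(x_0)^2}{1+n\,\mathbb E[(f\mathbf 1_B)(X)^2]}. \tag{21}$$

Indeed, the functions $0$ and $f\mathbf 1_B/(1+n\mathbb E[(f\mathbf 1_B)(X)^2])^{1/2}$ belong to the class. The Kullback divergence between the corresponding sample laws is at most $1/(2\sigma^2)$, so Le Cam's method applies (Tsybakov, 2009, Theorem 2.2).

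*Small balls.* Markov's inequality, applied to $\exp(-y\|x-x_0\|^2)$, gives

$$\gamma(\|x-x_0\|\le a)\le e^{ya^2}\prod_{j\le D}(1+2y\lambda_j)^{-1/2}.$$

With $y=1/\min_{j\le D}\lambda_j$, this is at most $\exp(CD^{2r+1}a^2-D/2)$. Taking for $D$ the integer part of a small multiple of $a^{-1/r}$, we get

$$\varphi^{x_0}(a)\le C\exp(-ca^{-1/r}),\qquad0<a<1. \tag{22}$$

*Bernstein's inequality.* If an entire function of exponential type at most $y$ is bounded by $1$ on $\mathbb R$, then its $q$-th derivative is bounded there by $y^q$ (Boas, 1954, Theorem 11.1.2). We use this as follows. Let $F$ be even, entire and of type $y$. Then $F(\|x\|)$ is an entire function of $\|x\|^2$, so it is infinitely differentiable. Its restriction to any line $x+\mathbb Rv$ with $\|v\|\le1$ has type at most $y$. Multiplication by a polynomial does not increase the type.

We write $\operatorname{sinc}y=(\sin y)/y$.

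**Proof of (a).** Let $L=\ln n$, $k=\lfloor\delta L^\theta\rfloor$ and $J=\lfloor L/(2(2r+1)k)\rfloor$. The constants below do not depend on $\delta$.

Let $j_0\le kJ$ be the most frequent value of the sum of a $k$-tuple in $\{1,\dots,J\}^k$. At least $J^k/(kJ)$ tuples have this sum. Let $l_0$ be the smallest integer such that $j_*=kl_0+j_0$ satisfies $2^{(2r+1)j_*}\ge nk^{(2s-1)k}$. Then $j_*\ge L/(2r+1)\ge2kJ$, so $l_0\ge J$. By minimality,

$$2^{j_*}\le2^k\big(nk^{(2s-1)k}\big)^{1/(2r+1)}. \tag{23}$$

For $l_0<l\le l_0+J$, let $u_l$ be the projection of $x_0$ on the span of $\{\psi_j:2^l<j\le2^{l+1}\}$, and put $y_l(x)=\langle x,u_l\rangle/\|u_l\|$. Under $\gamma$, the $y_l$ are independent centred Gaussian variables with variances at most $C2^{-(2r+1)l}$. By the assumptions, $y_l(x_0)=\|u_l\|\asymp2^{-rl}$.

Let $|y|$ be the Euclidean norm of $(y_l)_l$. Define

$$P(y)=\sum_{l_1+\dots+l_k=j_*}y_{l_1}\cdots y_{l_k},\qquad f=e^{-sk}k^{(s-1)k}J^{-k/2}\,P(y)\operatorname{sinc}^k\big(k^{s-1}|y|\big).$$

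*The function $f$ belongs to the class.* Since $|P(y)|\le(\sum_l|y_l|)^k\le J^{k/2}|y|^k$, we have $|f|\le e^{-sk}$. Along lines, $f$ has type at most $k^s$. Its $q$-th derivatives in unit directions are therefore at most $(e^{-k}k^q)^s\le(q!)^s$. Thus $f\in\mathcal G_{s,A}$.

*Its norm is small.* The mixed moments of independent standard normal variables $G_l$ are nonnegative. Hence

$$\int P(y)^2\,d\gamma\le C^k2^{-(2r+1)j_*}\,\mathbb E\Big(\sum_lG_l\Big)^{2k}\le C^k2^{-(2r+1)j_*}(2kJ)^k.$$

By the definition of $j_*$, it follows that $n\mathbb E[(f\mathbf 1_B)(X)^2]\le C^k$.

*Its value at $x_0$ is large.* We have $P(y(x_0))\ge c^k2^{-rj_*}J^k/(kJ)$. Since $J$ grows like a positive power of $L$, we have $k^{s-1}|y(x_0)|\le Ck^{s-1}2^{-rJ}\le1$, so the sinc factor is at least $2^{-k}$. Moreover, $kJ\le2^k$.

Now (21) and (23) give

$$\mathcal R_n(\mathcal G_{s,A})\ge n^{-\frac{2r}{2r+1}}\Big(cJk^{-\frac{2(1+r-s)}{2r+1}}\Big)^k\ge n^{-\frac{2r}{2r+1}}\big(cLk^{-1/\theta}\big)^k\ge n^{-\frac{2r}{2r+1}}\big(c\delta^{-1/\theta}\big)^k.$$

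For $\delta$ small enough, the last factor is at least $e^k$. This proves (a).

**Proof of (b).** We use the classical construction of bump functions by infinite convolution (Hörmander, 1983, Section 1.3). For an integer $k\ge1$, let $b_j=2^s\max(j,k)^{-s}/A$. Let $\chi$ be the density of $\sum_jb_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$.

The function $\chi$ is even, unimodal, and supported in $[-a,a]$, where $a=\sum_jb_j\le C_sk^{1-s}/A$. Thus $\chi(0)\ge1$ as soon as $a\le1/2$. Its Fourier transform is $\widehat\chi(y)=\prod_j\operatorname{sinc}(b_jy)$.

Since $\prod_{j\le q+2}\max(j,k)\le e^k(q+2)!\le e^k2^{q+2}q!$, we have

$$\int|y|^q|\widehat\chi(y)|\,dy\le2+2\prod_{j\le q+2}b_j^{-1}\le4A^{q+2}e^{sk}(q!)^s.$$

Write $\chi(\|x-x_0\|)=(2\pi)^{-1}\int\widehat\chi(y)\cos(y\|x-x_0\|)\,dy$, and apply Bernstein's inequality under the integral. This shows that

$$f=A^{-1}e^{-sk}\chi(\|\cdot-x_0\|)\in\mathcal G_{s,A}.$$

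Take $k=\lceil(C_1(\ln n)^r/A)^{1/(s-1)}\rceil$, with $C_1$ large and independent of $A$. By (22), $\mathbb E[f(X)^2]\le A^2\varphi^{x_0}(a)\le C/n$. Then (21) gives $\mathcal R_n(\mathcal G_{s,A})\ge ce^{-2sk}$, which proves (b).

For $s=1+r$, this lower bound is $cn^{-2s(C_1/A)^{1/r}}$, which justifies the statement in Remark 1. ∎

### 5.5. Proof of Theorem 3

Statement 3 implies statement 2 by Theorem 1 with $s=1+r$, and statement 2 implies statement 1.

Assume statement 1. Let $\tau(y)=\inf_{k\ge0}M_ky^{-k}$ for $y>0$. This function is nonincreasing and bounded by $M_0$. For an integer $D\ge2$, Bernstein's inequality shows that

$$f(x)=\tau(eD^{1+r})\operatorname{sinc}^D\big(eD^r\|x-x_0\|\big)$$

belongs to $\mathcal C(M)$. By (22),

$$\mathbb E[f(X)^2]\le M_0^2\big(e^{-2D}+\varphi^{x_0}(D^{-r})\big)\le Ce^{-c_1D}$$

for some $c_1>0$. Apply (21) with $n=\lceil e^{c_1D}\rceil$. Statement 1 gives $\tau(eD^{1+r})^2\le Ce^{-\kappa c_1D}$. By monotonicity, $\tau(y)\le C\exp(-cy^{1/(1+r)})$ for all $y>0$.

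By log-convexity, the infimum defining $\tau(M_{k+1}/M_k)$ is attained at the index $k$. Therefore

$$M_k\le\sup_{y>0}y^k\tau(y)\le C\sup_{y>0}y^k\exp\big(-cy^{1/(1+r)}\big)\le C^{k+1}(k!)^{1+r},$$

which is statement 3. ∎

### 5.6. Proof of Proposition 2

Take $d,\eta,p$ and $(J_k)$ as in Case 1 of Section 5.2, with $N=n^{1/(2r+1)}$. Define the levels and $S_z$ in the basis $(e_j)$, and put $h=d^{-r}\eta^{-1/2}$. Neither (13), nor (16), nor the count of multi-indices in (17) involves the design.

We first partition $\mathcal S$. For $2^i\le d$, the coordinates with $2^i\le j<2^{i+1}$ lie in a Euclidean ball of radius $R_02^{-ir}$. This ball is covered by at most $(1+2R_0(d/2^i)^{r+1})^{2^i}$ balls of radius $2^id^{-r-1}$. The product of these numbers is at most $e^{Cd}$, and the remaining coordinates have norm at most $R_0d^{-r}$. Hence $\mathcal S$ has a measurable partition into at most $e^{Cd}$ cells of diameter at most $Cd^{-r}$.

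Choose a point $\bar x$ in each cell. For $x$ in that cell, the level-$l$ part of $x-\bar x$ has norm at most $C(d2^l)^{-r}$, so $\|S_\varrho(x-\bar x)\|\le Ch$. Since $\mathcal S$ is convex, Taylor's formula, (13) and (16) give

$$\Big|m(x)-\sum_{q<p}\sum_{l\le J_q}Q_{q,l}(x-\bar x)\Big|\le a_p(Ch)^p+C\sum_{q<p}a_q(Ch)^q\varrho^{-J_q}\le e^{Cd}N^{-r}.$$

By (17), these piecewise polynomials belong to a fixed linear space $V$ of dimension at most $e^{Cd}N$.

Let $\check m$ be the least squares estimator on $V$, truncated to $[-A,A]$. Theorem 11.3 of Györfi et al. (2002), which transfers to $\mathbb H$ by Borel isomorphism, bounds its integrated risk by

$$C\max(\sigma^2,A^2)\frac{(1+\ln n)\dim V}{n}+8\inf_{f\in V}\int(f-m)^2\,d\mathbb P_X.$$

This is at most $e^{Cd}(N/n+N^{-2r})$, which is the announced bound. ∎
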